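\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Work}{work}
\DeclareMathOperator{\Total}{total}
\DeclareMathOperator{\Inv}{inv}
\DeclareMathOperator{\Next}{next}
\DeclareMathOperator{\Jobs}{jobs}
\DeclareMathOperator{\Late}{late}
\DeclareMathOperator{\OnTime}{ontime}
\DeclareMathOperator{\Layer}{layer}
\DeclareMathOperator{\Desc}{desc}
\DeclareMathOperator{\Val}{val}

\title{Minimizing Total Completion Time with the\\
Fewest Late Jobs: Structure and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moore's algorithm schedules jobs on a single resource so that as few as
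possible miss their deadlines. In 1975, Emmons studied the problem of
choosing, among all schedules with the fewest late jobs, one of minimum
total completion time. This problem has been known to be NP-hard in the
ordinary sense since 2007, which leaves the question of whether it is
solvable in pseudo-polynomial time or is strongly NP-hard. We show that,
under the Exponential Time Hypothesis (ETH), it is neither. For integer
data with total processing time $P$, we give an algorithm that runs in
$P^{O(\log P/\log\log P)}$ time, and we prove that an algorithm running in
$P^{o(\log P/\log\log P)}$ time would refute ETH.

We also show that this intermediate complexity depends on both criteria.
If $\Delta$ more late jobs than necessary are allowed, then our algorithm
runs in $P^{O(\Delta+\log P/\log\log P)}$ time, and the problem is strongly
NP-hard when $\Delta$ is part of the input. If the number of late jobs is
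kept at its minimum but total completion time is replaced by total
tardiness, then the problem is again strongly NP-hard.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a set of jobs, each with a positive integer processing time and a
positive integer deadline, to be executed one after another on a single
resource. Two of the oldest results in scheduling theory apply to this
setting. Smith~\cite{Smith56} showed that the shortest-job-first (SJF)
order minimizes the total completion time, and Moore~\cite{Moore68} showed
how to minimize the number of late jobs. Since there are usually many
schedules with the fewest late jobs, Emmons~\cite{Emmons75} proposed
choosing one of minimum total completion time, and gave a branch-and-bound
method for doing so. We refer to this task, denoted
$1\mid\mid\mathrm{Lex}(\sum U_j,\sum C_j)$ in the scheduling literature, as
\emph{Emmons's problem}. Vairaktarakis and Lee~\cite{VairaktarakisLee95}
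studied the companion problem $1\mid\mid\mathrm{Lex}(\sum U_j,\sum T_j)$,
in which the secondary criterion is the total tardiness.

Some of the schedules with the fewest late jobs are well understood. Moore's
greedy algorithm returns a largest possible set of on-time jobs, and among
such sets it returns one of minimum total processing
time~\cite{LinWang07}. Menezes and Plaxton~\cite{MenezesPlaxton26} recently
proved that the sets with these two properties are the bases of a matroid,
and deduced that an additive secondary weight can be optimized over them
greedily. Unfortunately, the solution to Emmons's problem can lie outside
this matroid. Take three jobs with processing times $1$, $3$, and $4$ and
deadlines $5$, $3$, and $5$, respectively. The greedy algorithm accepts the
first two, and the only schedule in which both are on time has total
completion time $3+4+8=15$. Accepting the first and third instead gives
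$1+5+8=14$. We therefore need to understand the other schedules with the
fewest late jobs.

The complexity of the two problems was raised in the survey of Lee and
Vairaktarakis~\cite{LeeVairaktarakis93}. Huo, Leung, and
Zhao~\cite{HuoLeungZhao07} proved that both are NP-hard in the ordinary
sense. To our knowledge, it has remained open whether either problem has a
pseudo-polynomial algorithm, and whether either is strongly NP-hard.

Both outcomes occur among closely related problems. Pseudo-polynomial
algorithms are known for the weighted number of late
jobs~\cite{LawlerMoore69}, for total tardiness~\cite{Lawler77}, and for the
two-agent problem in which completion times are summed over one set of jobs
and late jobs are counted in a disjoint set~\cite{NgChengYuan06}. In the
presence of additional hard deadlines, minimizing the number of late
jobs~\cite{Yuan17} and minimizing the total tardiness~\cite{ChenYuan19} are
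strongly NP-hard. Heeger, Hermelin, Pinedo, and Shabtay~\cite{Heeger24}
combined the number of late jobs with the maximum tardiness, proving strong
NP-hardness when the maximum tardiness is the primary criterion and
ordinary NP-hardness when it is the secondary criterion.

{\bf Our contributions.} Let $P$ denote the total processing time. Our main
result is that, under the Exponential Time Hypothesis (ETH), the time
needed to solve Emmons's problem, as a function of $P$, is
\[
P^{\Theta(\log P/\log\log P)}.
\]
More precisely, we give an unconditional
$P^{O(\log P/\log\log P)}$-time algorithm (Theorem~\ref{thm:algorithm}),
and we show that ETH rules out a $P^{o(\log P/\log\log P)}$-time algorithm
(Theorem~\ref{thm:eth}). Under ETH, then, Emmons's problem is neither
solvable in pseudo-polynomial time nor strongly NP-hard, and with unary
input it is a natural example of an NP-intermediate problem
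(Corollary~\ref{cor:neither}).

The algorithm rests on a structure theorem for optimal schedules
(Theorem~\ref{thm:structure}). The obstacle to dynamic programming is that
the set of jobs completed by a given time may have no short description:
many jobs may be overdue, and many others may have been executed well ahead
of their deadlines. We arrange the positions of an optimal schedule in a
forest. For suitable intervals of positions, the on-time jobs of the
interval and the late jobs among its children \emph{together} form a set
that can be specified with $O(\log P)$ bits. Moreover, because the number
of late jobs is minimum, the processing times must grow sharply across any
level of the forest that holds many late jobs. These two facts allow us to
split the schedule recursively into parts that can each be specified with
$O(\log^2P/\log\log P)$ bits.

Our second contribution is to show what happens when more late jobs are
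permitted. With $\Delta$ more late jobs than necessary, the same algorithm
runs in $P^{O(\Delta+\log P/\log\log P)}$ time. When $\Delta$ is part of
the input, the problem is strongly NP-hard (Theorem~\ref{thm:budget}).

Our third contribution is to settle the companion problem. Minimizing the
total tardiness among the schedules with the fewest late jobs is strongly
NP-hard (Theorem~\ref{thm:tardiness}), even though one of its criteria
alone can be optimized in polynomial time and the other in
pseudo-polynomial time.

We build on several earlier ideas. The interchange argument of
Lemma~\ref{lem:canonical} is of the kind used by Smith~\cite{Smith56} and
Emmons~\cite{Emmons75}. Splitting a schedule at a job of extreme processing
time goes back to Lawler~\cite{Lawler77}. Dynamic programming over all
job-sets that have short descriptions was recently used for three-machine
scheduling with precedence constraints~\cite{OpenAI26}. In our lower bounds
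for total completion time, a bit is encoded by the choice of a late job
from a pair, and that job carries the bit to a later part of the schedule;
Heeger et al.~\cite{Heeger24} use this device for maximum tardiness.

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:props} proves
the structure theorem, and Section~\ref{sec:algorithm} derives the
algorithm from it. Section~\ref{sec:lower} establishes both lower bounds
for total completion time by means of a single construction.
Section~\ref{sec:tardiness} treats total tardiness, and
Section~\ref{sec:concs} closes with two open questions.

\section{Preliminaries}
\label{sec:prelims}

We largely follow the notation of~\cite{MenezesPlaxton26}, except that our
data are integers. Each job $\alpha$ has a positive integer processing time
$\alpha.p$ and a positive integer deadline $\alpha.d$. A job-set is a
finite set of jobs, in which distinct jobs may have the same data. For any
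job-set $X$, we write $\Work(X)$ for $\sum_{\alpha\in X}\alpha.p$. The
input job-set is denoted $S$, and $P$ denotes $\Work(S)$. Thus $|S|\leq P$,
and we may assume that no deadline exceeds $P$. Logarithms are to the base
two, and in asymptotic statements we assume that $P\geq16$.

A schedule $\sigma$ of $S$ is an ordering of $S$; the jobs are executed in
this order from time zero without idle time. When the schedule is clear
from context, $C(\alpha)$ denotes the completion time of $\alpha$. Job
$\alpha$ is \emph{late} if $C(\alpha)>\alpha.d$ and is \emph{on time}
otherwise. Its \emph{tardiness} is $\max(0,C(\alpha)-\alpha.d)$. We define
$\Total(\sigma)$ as $\sum_{\alpha\in S}C(\alpha)$.

For any job-set $S$, we define $u^*(S)$ as the minimum number of late jobs
in a schedule of $S$; this number can be computed in polynomial
time~\cite{Moore68}. For any integer $u\geq u^*(S)$, we say that a schedule
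is \emph{$u$-optimal} if it minimizes $\Total(\sigma)$ among the schedules
$\sigma$ with at most $u$ late jobs. Emmons's problem is to find a
$u^*(S)$-optimal schedule. Its decision version asks whether the total
completion time of such a schedule is at most a given bound.

Fix a total order $\prec$ on $S$ that lists the jobs by nondecreasing
processing time. We say that $\beta$ is \emph{smaller} than $\alpha$, and
that $\alpha$ is \emph{larger} than $\beta$, if $\beta\prec\alpha$. An
\emph{inversion} of a schedule is a pair $(\alpha,\beta)$ such that
$\alpha$ precedes $\beta$ and $\beta\prec\alpha$. The \emph{cost} of this
inversion is $\alpha.p-\beta.p\geq0$. We define $\Inv(\sigma)$ as the total
cost of the inversions of $\sigma$.

\begin{lemma}
\label{lem:inv}
Let $\sigma_0$ be the schedule that lists $S$ in the order $\prec$. Then
$\Total(\sigma)=\Total(\sigma_0)+\Inv(\sigma)$ for every schedule $\sigma$
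of $S$.
\end{lemma}
\begin{proof}
The quantity $\Total(\sigma)-P$ is the sum, over all pairs of jobs, of the
processing time of the job that comes first.
\end{proof}

We use ETH~\cite{ImpagliazzoPaturi01} only through the following
consequence of the sparsification lemma~\cite{IPZ01}: under ETH, no
algorithm decides the satisfiability of 3-CNF formulas with $v$ variables
and $c$ clauses in $2^{o(v+c)}$ time.

\section{Properties of Optimal Schedules}
\label{sec:props}

We say that a schedule is \emph{$u$-canonical} if it is $u$-optimal and has
the fewest inversions among the $u$-optimal schedules.

\begin{lemma}
\label{lem:canonical}
The following statements hold in any $u$-canonical schedule.
\begin{enumerate}
\item[(a)] Every job that follows a late job $\alpha$ is larger than
$\alpha$.
\item[(b)] If $\alpha$ is on time and $\beta\prec\alpha$, then $\alpha$
precedes $\beta$ if and only if $\alpha.d<C(\beta)$.
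\item[(c)] If $\beta$ is late and $C(\alpha)\leq\beta.d$, then
$\alpha\prec\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\alpha,\beta)$ be an inversion, and consider interchanging $\alpha$
and $\beta$. Afterward $\alpha$ completes at time $C(\beta)$, job $\beta$
completes by time $C(\alpha)$, and no other job is delayed. The total
completion time does not increase, and the number of inversions decreases.
Since the schedule is $u$-canonical, the number of late jobs must increase.
Only $\alpha$ can become late, so $\alpha$ does become late and every late
job remains late. Hence, in the original schedule, $\alpha$ is on time,
$\alpha.d<C(\beta)$, and if $\beta$ is late then $\beta.d<C(\alpha)$.

The first conclusion gives~(a). The second gives the only if direction
of~(b); for the other direction, an on-time job $\alpha$ that follows
$\beta$ has $\alpha.d\geq C(\alpha)>C(\beta)$. Under the hypothesis of~(c),
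job $\alpha$ precedes $\beta$, and the third conclusion shows that
$(\alpha,\beta)$ is not an inversion.
\end{proof}

In particular, the late jobs of a $u$-canonical schedule appear in the
order $\prec$.

\subsection{A Forest on the Positions}
\label{sec:forest}

We say that a job-set $S$ is \emph{padded} if it contains a job $\omega$
with $\omega.d=\Work(S-\omega)$ and $\omega.p=\omega.d+1$. For the rest of
Section~\ref{sec:props}, fix a padded job-set $S$, an integer
$u\geq u^*(S)$, and a $u$-canonical schedule $\sigma_1,\ldots,\sigma_n$.
Put $\Delta=u-u^*(S)$, $C_0=0$, and $C_i=C(\sigma_i)$. Job $\omega$ is late
and is the largest job, so $\sigma_n=\omega$ by
Lemma~\ref{lem:canonical}(a).

We write $(a,b]$ for the interval of positions $\{a+1,\ldots,b\}$. For any
set $U$ of positions, we define $\Jobs(U)$ as $\{\sigma_i\mid i\in U\}$,
and we define $\Late(U)$ (resp., $\OnTime(U)$) as the set of late (resp.,
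on-time) jobs in $\Jobs(U)$.

For any $i$ in $\{0,\ldots,n-1\}$, we define $\Next(i)$ as the first
position that holds a late job with deadline at least $C_i$. Such a
position exists because $\omega.d=C_{n-1}$, and it exceeds $i$ because its
job completes after time $C_i$. We define $\Next(n)$ as $n$. The function
$\Next$ is nondecreasing, and $\Next(0)$ is the position of the first late
job.

\begin{lemma}
\label{lem:next}
Let $i$ belong to $\{0,\ldots,n\}$ and let $\alpha$ be a job.
\begin{enumerate}
\item[(a)] If $\alpha\prec\sigma_{\Next(i)}$ and $\alpha.d\geq C_i$, then
$\alpha$ is on time.
\item[(b)] If $\alpha$ is on time and $C(\alpha)\leq C_i$, then
$\alpha\prec\sigma_{\Next(i)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are trivial for $i=n$, so assume that $i<n$. In~(a), job
$\alpha$ precedes $\sigma_{\Next(i)}$ by Lemma~\ref{lem:canonical}(a), and
so it is on time by the definition of $\Next(i)$. Part~(b) is
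Lemma~\ref{lem:canonical}(c) with $\beta=\sigma_{\Next(i)}$.
\end{proof}

For any interval $I=(a,b]$, we define $\Next(I)$ as the possibly empty
interval $(\Next(a),\Next(b)]$. We call the positions in $(0,\Next(0)]$
\emph{roots}, and we call the positions in $\Next((i-1,i])$ the
\emph{children} of position $i$. Every position that is not a root is a
child of exactly one position, and the children of $i$ exceed $i$ because
$\Next(i-1)\geq i$. Thus we have defined a forest, in which $\Next(I)$ is
the set of all children of the positions in $I$. A \emph{sibling interval}
is a nonempty interval that consists of roots, or of children of a single
position. For any sibling interval $I$, we define $\Desc(I)$ as
$\bigcup_{s\geq0}\Next^s(I)$, the set consisting of the positions in $I$
and their descendants.

Put $e_0=0$ and $e_{r+1}=\Next(e_r)$, and let $q$ be the least index with
$e_q=n$. For $0\leq r<q$, the positions at depth $r$ form the interval
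$V_r=(e_r,e_{r+1}]$, which we call a \emph{level}. Put
$h=\lceil\sqrt{\log P}\rceil$. We say that a level is \emph{heavy} if it
holds more than $h$ late jobs, and that it is \emph{light} otherwise.

\begin{lemma}
\label{lem:heavy}
There are at most $\Delta+2+2\log P/\log h$ heavy levels.
\end{lemma}
\begin{proof}
Assume that $q\geq3$, as otherwise there is nothing to prove. Let
$\lambda_r$ denote the last job of level $V_r$. This job is late and
satisfies $\lambda_r.d\geq C_{e_r}$. For $1\leq r\leq q-2$, call $V_r$
\emph{wasteful} if $\lambda_{r+1}.p\leq\Work(\Late(V_r))$.

Form a new schedule as follows. For $r=0,\ldots,q-1$, execute a block
consisting of the on-time jobs of $V_r$ in their original order, followed
by $\lambda_{r+1}$ if $V_r$ is wasteful. Then execute all remaining jobs.
The block for $V_r$ takes no more time than $V_r$ did. Hence no on-time job
is delayed, and if $V_r$ is wasteful then $\lambda_{r+1}$ now completes by
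time $C_{e_{r+1}}\leq\lambda_{r+1}.d$. Each wasteful level therefore saves
one late job, and so there are at most $\Delta$ wasteful levels.

Now let $V_r$ be heavy and not wasteful, where $1\leq r\leq q-2$. Its late
jobs are larger than $\lambda_{r-1}$, and hence
\[
\lambda_{r+1}.p>\Work(\Late(V_r))>h\cdot\lambda_{r-1}.p.
\]
The ratios $\lambda_{r+1}.p/\lambda_{r-1}.p$ for $1\leq r\leq q-2$ are all
at least one, and their product telescopes to at most $P^2$. Thus at most
$2\log P/\log h$ of them exceed $h$. Allowing for the first and last
levels gives the bound.
\end{proof}

\subsection{Job-Sets with Short Descriptions}
\label{sec:short}

A \emph{test} is a condition on a variable job $\alpha$ of the form
$\alpha\prec\beta$, $\alpha\preceq\beta$, or $\alpha.d<t$, or the negation
of such a condition, where $\beta$ belongs to $S$ and $t$ belongs to
$\{0,\ldots,P\}$. We say that a subset of $S$ is \emph{$k$-simple} if it is
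defined by a formula built from at most $k$ occurrences of tests using
conjunction and disjunction. This notion does not depend on the schedule.
There are $O(P)$ tests, so the $k$-simple sets can be listed in $P^{O(k)}$
time. Every singleton is $2$-simple, and the union, intersection, or
difference of a $k$-simple set and a $k'$-simple set is $(k+k')$-simple.
All constants hidden in the asymptotic notation below are absolute.

We say that a nonempty interval $I=(a,b]$ is \emph{framed} if it satisfies
the following two conditions: (1) $a=0$, or $\sigma_a$ is smaller than
every job in $\Jobs(I)$; (2) $\sigma_b$ is late, or $\sigma_{b+1}$ is
smaller than every job in $\Jobs(I)$. The interval of all roots is framed.
By Lemma~\ref{lem:canonical}(a), so is every nonempty interval of the form
$\Next(I)$. We say that an interval is \emph{basic} if it is framed or is a
singleton.

\begin{lemma}
\label{lem:framed}
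For any basic interval $I$, there is an $O(1)$-simple set whose on-time
members are exactly the jobs in $\OnTime(I)$.
\end{lemma}
\begin{proof}
The claim is clear for a singleton, so let $I=(a,b]$ be framed. We take the
conjunction of two conditions on an on-time job $\alpha$. Both conditions
hold for every job in $\OnTime(I)$. The first implies that the position of
$\alpha$ exceeds $a$, and the second implies that it is at most $b$.

If $a=0$, the first condition is omitted. Otherwise it is
``$\sigma_a\prec\alpha$ and $\alpha.d\geq C_a$'', which has the required
properties by Lemma~\ref{lem:canonical}(b).

If $\sigma_b$ is late, the second condition is ``$\alpha\prec\sigma_b$ or
$\alpha.d<C_b$''. By Lemma~\ref{lem:canonical}(a) and~(b), an on-time job
satisfies it if and only if it precedes $\sigma_b$. If $\sigma_b$ is on
time, the second condition is ``$\sigma_{b+1}\prec\alpha$ and
$\alpha.d<C_{b+1}$'', which has the required properties by
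Lemma~\ref{lem:canonical}(b).
\end{proof}

Lemma~\ref{lem:framed} does not tell us which jobs are on time. The next
lemma is the key step: it shows that we need not know, provided that we
treat an interval together with its children. For any interval $I$, we
define
\[
\Layer(I)=\OnTime(I)\cup\Late(\Next(I)).
\]

\begin{lemma}
\label{lem:layer}
For any basic interval $I$, the set $\Layer(I)$ is $O(1)$-simple.
\end{lemma}
\begin{proof}
Let $I=(a,b]$, let $X$ be the set given by Lemma~\ref{lem:framed}, and put
$\beta=\sigma_{\Next(a)}$ and $\gamma=\sigma_{\Next(b)}$. Then
$\beta\preceq\gamma$, and $\Late(\Next(I))$ is the set of late jobs
$\alpha$ with $\beta\prec\alpha\preceq\gamma$. The jobs $\beta$ and
$\gamma$ can be included or excluded individually. For any other job
$\alpha$, there are four cases.

Case~1: $\gamma\prec\alpha$. By Lemma~\ref{lem:next}(b) with $i=b$, job
$\alpha$ is not in $\OnTime(I)$. Hence it is not in $\Layer(I)$.

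Case~2: $\alpha\prec\beta$. Here $\alpha$ is in $\Layer(I)$ if and only if
it is in $\OnTime(I)$. Every job in $\OnTime(I)$ has deadline at least
$C_a$, and if $\alpha.d\geq C_a$ then $\alpha$ is on time by
Lemma~\ref{lem:next}(a) with $i=a$. Hence $\alpha$ is in $\Layer(I)$ if and
only if $\alpha.d\geq C_a$ and $\alpha\in X$.

Case~3: $\beta\prec\alpha\prec\gamma$ and $\alpha.d\geq C_b$. By
Lemma~\ref{lem:next}(a) with $i=b$, job $\alpha$ is on time. Hence it is in
$\Layer(I)$ if and only if it is in $X$.

Case~4: $\beta\prec\alpha\prec\gamma$ and $\alpha.d<C_b$. If $\alpha$ is
late, then it is in $\Late(\Next(I))$. If $\alpha$ is on time, then
$C(\alpha)<C_b$, and Lemma~\ref{lem:next}(b) with $i=a$ gives
$C(\alpha)>C_a$. Either way, $\alpha$ is in $\Layer(I)$.

A constant number of tests identifies the case and decides membership.
\end{proof}

\begin{lemma}
\label{lem:siblings}
For any sibling interval $I$, the set $\Late(I)$ is $O(1)$-simple.
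\end{lemma}
\begin{proof}
Only one root holds a late job, so assume that $I$ consists of children of
position $i$. The set of late jobs among all children of $i$ is
$\Layer((i-1,i])\setminus\{\sigma_i\}$, which is $O(1)$-simple by
Lemma~\ref{lem:layer}. Since the late jobs appear in the order $\prec$, two
further tests select those in $\Late(I)$.
\end{proof}

A \emph{decomposition} of a nonempty set $U$ of positions is a rooted tree
whose nodes are nonempty subsets of $U$, such that the root is $U$, the
leaves are singletons, and every other node is the disjoint union of its
two or three children.

\begin{theorem}[Structure of optimal schedules]
\label{thm:structure}
For some $k=O(\Delta+\log P/\log\log P)$, there is a decomposition of
$(0,n]$ in which every node $U$ is a union of at most $k$ intervals and
$\Jobs(U)$ is $k$-simple.
\end{theorem}
\begin{proof}
We first build a decomposition $\mathcal D$ of $(0,n]$ in which every node
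is a singleton or has the form $\Desc(I)$ for a basic sibling interval $I$.
We start with the interval of all roots, and we split a node $\Desc(I)$
with more than one element as follows. If $I$ is a singleton, the parts are
$I$ and $\Desc(\Next(I))$. Otherwise $I=(a,b]$ is framed; let $c$ be the
position of its smallest job. The nonempty intervals among $(a,c-1]$,
$(c-1,c]$, and $(c,b]$ are basic sibling intervals, and the parts are
obtained by applying $\Desc$ to each of them. For any basic sibling
interval $I$, we have
\begin{equation}
\label{eq:desc}
\Jobs(\Desc(I))=\Late(I)\cup\bigcup_{s\geq0}\Layer(\Next^s(I)),
\end{equation}
and each set on the right side is $O(1)$-simple by Lemmas~\ref{lem:layer}
and~\ref{lem:siblings}.

There may be too many nonempty sets in~\eqref{eq:desc}, so we cut $(0,n]$
immediately before each light level, and call the resulting nonempty
intervals \emph{epochs}. An epoch contains at most one light level. By
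Lemma~\ref{lem:heavy}, it therefore consists of at most $g$ levels, where
$g=O(\Delta+\log P/\log\log P)$. If $V_r$ is light and $r\geq1$, then
$(0,e_r]$ is framed, $\Next((0,e_r])=(e_1,e_{r+1}]$, and
\[
\Jobs((0,e_r])=
\bigl(\Layer((0,e_r])\cup\{\sigma_{e_1}\}\bigr)\setminus\Late(V_r).
\]
This set is $O(h)$-simple, since the jobs of $\Late(V_r)$ can be named
individually. Taking differences, we find that the jobs of any union of
consecutive epochs form an $O(h)$-simple set.

The required decomposition begins by splitting off the epochs one at a
time. To decompose an epoch $E$, we intersect every node of $\mathcal D$
with $E$, delete the empty nodes, and contract the nodes that are left with
one child. It remains to consider a node of the form $U=\Desc(I)\cap E$.
The nonempty intervals $\Next^s(I)$ lie in distinct levels, so at most $g$
of them meet $E$. Hence $U$ is a union of at most $g$ intervals. Moreover,
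$\Layer(\Next^s(I))$ meets $\Jobs(E)$ only if $\Next^s(I)$ or
$\Next^{s+1}(I)$ meets $E$, which happens for at most $2g$ values of $s$.
Intersecting~\eqref{eq:desc} with $\Jobs(E)$ now shows that $\Jobs(U)$ is
$O(g+h)$-simple. Since $h=O(\log P/\log\log P)$, the theorem follows.
\end{proof}

\section{A Quasi-Polynomial Algorithm}
\label{sec:algorithm}

The algorithm does not construct the forest. It simply tries every way of
assembling a schedule from parts that have short descriptions.

\begin{theorem}
\label{thm:algorithm}
Given a job-set $S$ and an integer $u=u^*(S)+\Delta$ with $\Delta\geq0$, a
$u$-optimal schedule of $S$ can be computed in
$P^{O(\Delta+\log P/\log\log P)}$ time. In particular, Emmons's problem can
be solved in $P^{O(\log P/\log\log P)}$ time.
\end{theorem}
\begin{proof}
Add a job $\omega$ with $\omega.d=P$ and $\omega.p=P+1$, and increase $u$
by one. Job $\omega$ is late in every schedule, and moving it to the end
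neither delays another job nor increases the total completion time. Hence
$\Delta$ is unchanged, and deleting $\omega$ from a solution of the new
instance gives a solution of the original one. We may therefore assume that
$S$ is padded.

Let $k$ be the bound of Theorem~\ref{thm:structure}. A \emph{piece} is a
pair $(X,T)$, where $X$ is a nonempty $k$-simple set and $T$ is a union of
at most $k$ time intervals $(s,t]$ with integer endpoints in $[0,P]$. All
pieces can be listed in $P^{O(k)}$ time. A \emph{placement} of $(X,T)$ is a
partition of $T$ into one interval of length $\alpha.p$ for each job
$\alpha$ in $X$; it assigns each job of $X$ a completion time.

We compute a value $\Val(X,T,j)$ for every piece $(X,T)$ and every $j$ in
$\{0,\ldots,|S|\}$, in nondecreasing order of $|X|$. Suppose that
$X=\{\alpha\}$. If $T=(t-\alpha.p,t]$ for some $t$, then we set
$\Val(X,T,0)=t$ when $t\leq\alpha.d$ and $\Val(X,T,1)=t$ when
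$t>\alpha.d$. All other values with $|X|=1$ are $+\infty$. For $|X|>1$, we
set
\[
\Val(X,T,j)=\min\sum_i\Val(X_i,T_i,j_i),
\]
where the minimum is over all choices of two or three pieces $(X_i,T_i)$
and nonnegative integers $j_i$ such that the $X_i$ partition $X$, the $T_i$
partition $T$, and the $j_i$ sum to $j$. An empty minimum is $+\infty$. The
whole table is filled in $P^{O(k)}$ time.

By induction on $|X|$, every finite value $\Val(X,T,j)$ is the total
completion time of a placement of $(X,T)$ with exactly $j$ late jobs, and
this placement can be recovered from the minimizing choices. A placement of
$(S,(0,P])$ is a schedule of $S$.

Conversely, take a $u$-canonical schedule $\sigma$ and the decomposition of
Theorem~\ref{thm:structure}. For any node $U$, let $T(U)$ be the set of
times at which $\sigma$ executes $\Jobs(U)$. Then $(\Jobs(U),T(U))$ is a
piece, and induction from the leaves gives
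\[
\Val\bigl(\Jobs(U),T(U),|\Late(U)|\bigr)\leq\sum_{i\in U}C_i.
\]
Hence $\min_{j\leq u}\Val(S,(0,P],j)\leq\Total(\sigma)$, and the schedule
attaining this minimum is $u$-optimal.
\end{proof}

\section{Lower Bounds for Total Completion Time}
\label{sec:lower}

We reduce from satisfiability through a covering problem with sliding
windows. The resulting job-set depends on a sequence of base lengths. A
rapidly growing sequence gives the lower bound for Emmons's problem, and a
slowly growing one gives strong NP-hardness for an arbitrary bound on the
number of late jobs.

\subsection{Window Covers}
\label{sec:window}

A \emph{window instance} consists of integers $M\geq m\geq2$, positive
integers $y_1,\ldots,y_M$ and $w_1,\ldots,w_M$, and nonnegative integers
$\theta_1,\ldots,\theta_M$ and $K$. For any integer $t$, we define the
window $W_t$ as $\{j\in\{1,\ldots,M\}\mid t-m<j\leq t\}$. A \emph{cover} is
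a vector $z$ in $\{0,1\}^M$ such that
\[
\sum_{j\in W_t}y_jz_j\geq\theta_t\quad(1\leq t\leq M)
\qquad\text{and}\qquad
\sum_{j=1}^Mw_jz_j\leq K.
\]
The next proof uses the standard device of packing several equations into
the digits of one; see, for example,~\cite{PatrascuWilliams10}.

\begin{lemma}
\label{lem:window}
Let $\varphi$ be a 3-CNF formula with $v$ variables and $c\geq1$ clauses,
put $m=2v+4c$, and let $k$ belong to $\{1,\ldots,m\}$. In polynomial time
we can construct a window instance with window length $m$ and $M=2km$, in
which all numbers are $O(m^36^{m/k})$, that has a cover if and only if
$\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
By repeating literals, we may assume that each clause has exactly three.
Introduce two new variables for each clause, so that there are $\nu=m/2$
variables in all, and let $x$ in $\{0,1\}^m$ have one bit for each literal.
For each variable, require that the bits of its two literals sum to one.
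For each clause, require that the bits of its three literals and of the
positive literals of its two new variables sum to three. This system of at
most $m$ equations has a solution if and only if $\varphi$ is satisfiable,
and every solution has exactly $\nu$ ones.

Divide the equations into $k$ groups of size at most $\lceil m/k\rceil$,
and put $E=6^{\lceil m/k\rceil}$. Both sides of every equation lie between
$0$ and $5$. Treating them as digits in base six, we replace each group by
an equivalent single equation $a\cdot x=s$ in which $s$ and the entries of
$a$ lie in $[0,E]$. For vectors with exactly $\nu$ ones, this equation is
equivalent to the two inequalities $a\cdot x\geq s$ and
$(E\mathbf 1-a)\cdot x\geq\nu E-s$. We thus obtain $2k$ inequalities
$a_i\cdot x\geq s_i$, with entries $a_{i,j}$ in $[0,E]$ and $s_i$ in
$[0,\nu E]$, that have a common solution with exactly $\nu$ ones if and
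only if $\varphi$ is satisfiable.

For $1\leq i\leq2k$ and $1\leq j\leq m$, put
$y_{(i-1)m+j}=\nu E+a_{i,j}$ and $\theta_{im}=\nu^2E+s_i$. Put $\theta_t=0$
for $t<m$, and $\theta_t=\nu^2E$ for all remaining $t$. Call
$W_m,\ldots,W_M$ the full windows, let $w_j$ be the number of full windows
that contain $j$, and put $K=\nu(M-m+1)$.

If $x$ has exactly $\nu$ ones and satisfies the inequalities, then the
concatenation of $2k$ copies of $x$ is a cover. Conversely, let $z$ be a
cover. Since $(\nu-1)(\nu E+E)<\nu^2E$, every full window contains at least
$\nu$ ones. The sum $\sum_jw_jz_j\leq K$ counts the ones in all full
windows, so each full window contains exactly $\nu$ ones. Comparing
consecutive full windows gives $z_t=z_{t-m}$ for all $t>m$. Hence $z$
consists of $2k$ copies of a vector $x$ with exactly $\nu$ ones, and the
constraint for $W_{im}$ states that $a_i\cdot x\geq s_i$.
\end{proof}

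\subsection{From Window Covers to Schedules}
\label{sec:construction}

Fix a window instance. Put $N=M+m-1$, and put $w_t=\theta_t=0$ for
$M<t\leq N$. Let $Y$ be the maximum of $N$ and all of the numbers in the
instance, and put
\[
L=4Y^4,\qquad \eta=2LY^3,\qquad Z=5LY^3,\qquad H=8ZY^4.
\]
A \emph{base sequence} is a sequence of integers $b_1,\ldots,b_N$ such that
$b_t\geq b_{t-1}+H$ for $1\leq t\leq N$, where $b_t=0$ for $t\leq0$.

Given a base sequence, we construct a job-set $S$ consisting of $N$
\emph{cells}. Cell $t$ contains $L$ \emph{helpers}, each with processing
time $g_t=b_t-Zw_t$. If $t\leq M$, it also contains two jobs $\alpha_t$ and
$\beta_t$ with $\alpha_t.p=b_t$ and $\beta_t.p=b_t+y_t$. Let $S_t$ denote
the union of the first $t$ cells, and put
\[
D_t=\Work(S_t)-\sum_{j\in W_t}b_j-\theta_t.
\]
Job $\alpha_t$ has deadline $D_t-g_t$, and every other job of cell $t$ has
deadline $D_t$.

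We record three facts. First, $g_t\geq H-ZY>Y^2$. With $D_0=0$, it follows
that $D_t-D_{t-1}\geq Lg_t-Y>g_t$, and so all deadlines of cell $t$ lie in
$(D_{t-1},D_t]$. Second, if $\gamma$ belongs to cell $t$ and $\gamma'$
belongs to cell $j<t$, then
\begin{equation}
\label{eq:gap}
\gamma.p-\gamma'.p\geq b_t-b_j-2ZY\geq(t-j)(H-2ZY).
\end{equation}
Third, for any schedule, let $R_t$ denote the set of jobs of $S_t$ that
complete after time $D_t$. These jobs are late, and
\begin{equation}
\label{eq:pending}
\Work(R_t)\geq\Work(S_t)-D_t\geq\sum_{j\in W_t}b_j.
\end{equation}

Any vector $z$ in $\{0,1\}^M$ \emph{selects} a job $\lambda_j$ from each
cell $j\leq M$, namely $\beta_j$ if $z_j=1$ and $\alpha_j$ if $z_j=0$. Thus
$\lambda_j.p=b_j+y_jz_j$. The \emph{standard pairs} of $z$ are the pairs
$(\gamma,\lambda_j)$ such that $\gamma$ is an unselected job of a cell $t$
with $j<t<j+m$. Define
\[
F=\sum_{j=1}^M\Biggl(\,\sum_{t=j+1}^{j+m-1}L(g_t-b_j)
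  +\sum_{t=j+1}^{\min(M,j+m-1)}(b_t-b_j)\Biggr),
\qquad
K^*=F+\eta+ZK.
\]
There are at most $M(m-1)(L+1)$ standard pairs, and the cost of each,
regarded as an inversion, is within $Y$ of its share of $F$. Since
$Mm(L+1)Y\leq\eta$, the total cost of the standard pairs of any $z$ is
within $\eta-MY$ of $F$.

\begin{lemma}
\label{lem:complete}
If the window instance has a cover, then $S$ has a schedule $\sigma$ with
at most $M$ late jobs and $\Inv(\sigma)\leq K^*$.
\end{lemma}
\begin{proof}
Let $z$ be a cover. For $t=1,\ldots,N$, execute $\lambda_{t-m}$ if $t>m$,
and then execute the unselected jobs of cell $t$ in the order $\prec$,
except that if $t\leq M$ and $z_t=1$, then $\alpha_t$ is placed just before
the last helper. Finally, execute $\lambda_M$.

The last unselected job of cell $t$ completes at time
\[
\Work(S_t)-\sum_{j\in W_t}\lambda_j.p
=D_t+\theta_t-\sum_{j\in W_t}y_jz_j\leq D_t,
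\]
and if $\alpha_t$ is unselected, it completes $g_t$ time units earlier.
Thus all unselected jobs are on time. The inversions are the standard
pairs, the pair $(\beta_j,\alpha_j)$ of cost $y_j$ for each $j$ with
$z_j=0$, and one pair of cost $Zw_j$ for each $j$ with $z_j=1$. Their total
cost is at most $(F+\eta-MY)+MY+ZK=K^*$.
\end{proof}

We say that a schedule of $S$ is \emph{aligned} if it has exactly $M$ late
jobs, one in each of the first $M$ cells, and the late job of each cell $j$
completes after time $D_{j+m-1}$.

\begin{lemma}
\label{lem:sound}
If $S$ has an aligned $M$-canonical schedule $\sigma$ with
$\Inv(\sigma)\leq K^*$, then the window instance has a cover.
\end{lemma}
\begin{proof}
The late job of cell $j$ is not a helper. Otherwise $\beta_j$ would be on
time and so would complete by the deadline of that helper, contradicting
Lemma~\ref{lem:canonical}(c). Hence the late jobs are those selected by
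some vector $z$. Since $\sigma$ is aligned, every standard pair of $z$ is
an inversion. The remaining inversions, which we call nonstandard,
therefore have total cost at most
\begin{equation}
\label{eq:extra}
K^*-(F-\eta)=2\eta+ZK<Z(K+1)\leq2ZY.
\end{equation}
As $H-2ZY\geq2ZY$, it follows from~\eqref{eq:gap} that no nonstandard
inversion involves two different cells.

Fix $t\leq M$, put $X=S_t\setminus\{\lambda_j\mid j\in W_t\}$, and let
$\gamma$ be the last job of $X$ in $\sigma$. Then
\[
C(\gamma)\geq\Work(X)=D_t+\theta_t-\sum_{j\in W_t}y_jz_j
\geq D_t-Y^2>\alpha_t.d.
\]
If $\gamma$ were late, it would be $\lambda_j$ for some $j\leq t-m$, and it
would form a nonstandard inversion with a helper of cell $t$. Hence
$\gamma$ is on time, and its deadline exceeds $\alpha_t.d$. Thus $\gamma$
is $\beta_t$ or a helper of cell $t$, and $C(\gamma)\leq D_t$. The
displayed inequality now gives $\sum_{j\in W_t}y_jz_j\geq\theta_t$.

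If $z_t=1$, then $X$ contains $\alpha_t$ but not $\beta_t$. In this case
$\gamma$ is a helper, and $(\alpha_t,\gamma)$ is a nonstandard inversion of
cost $Zw_t$. Summing over $t$ and applying~\eqref{eq:extra}, we obtain
$\sum_tw_tz_t<K+1$. Hence $z$ is a cover.
\end{proof}

\subsection{The Minimum Number of Late Jobs}
\label{sec:rapid}

In this subsection we use the base sequence defined by
\begin{equation}
\label{eq:rapid}
b_t=b_{t-1}+H+\sum_{j\leq t-m}b_j.
\end{equation}

\begin{lemma}
\label{lem:rapid}
With the base sequence~\eqref{eq:rapid}, we have $u^*(S)\geq M$. If
$u^*(S)=M$, then every $M$-canonical schedule is aligned.
\end{lemma}
\begin{proof}
Consider any schedule, and let $n_t$ denote the number of late jobs in
$S_t$, with $n_0=0$. We claim that if $1\leq t\leq M$, $n_t\leq t$, and
$n_j\geq j$ for all $j<t$, then cell $t$ contains a late job. Suppose not,
and list the late jobs of $S_t$ in order of their cells. There are at most
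$t$ of them, and the $i$th lies in a cell with index at most $\min(i,t-1)$.
Every job of cell $j$ has processing time at most $b_j+Y$. Hence
\[
\Work(R_t)\leq\sum_{j<t}b_j+b_{t-1}+Y^2
=\sum_{j\in W_t}b_j-H+Y^2,
\]
where the equality uses~\eqref{eq:rapid}. This
contradicts~\eqref{eq:pending} and proves the claim.

We deduce by induction that $n_t\geq t$ for all $t\leq M$. Indeed, if this
first failed at $t$, the claim would give $n_t\geq n_{t-1}+1\geq t$. Thus
$u^*(S)\geq M$.

Now let the schedule be $M$-canonical. Then $n_M=M$, and no cell beyond the
first $M$ has a late job. Whenever $n_t=t\geq1$, the claim gives
$n_{t-1}=t-1$. Hence each cell $j\leq M$ contains exactly one late job.
Suppose that this job completes by time $D_t$, where $t=j+m-1$. By
Lemma~\ref{lem:canonical}(a), so do the late jobs of all earlier cells.
Therefore $\Work(R_t)\leq\sum_{i\in W_t}b_i-b_j+Y^2$, which again
contradicts~\eqref{eq:pending}.
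\end{proof}

\begin{theorem}
\label{thm:eth}
Under ETH, no algorithm solves the decision version of Emmons's problem in
$P^{o(\log P/\log\log P)}$ time.
\end{theorem}
\begin{proof}
Given a 3-CNF formula $\varphi$, apply Lemma~\ref{lem:window} with
$k=\lceil\sqrt{m/\log m}\rceil$, and construct $S$ using the base
sequence~\eqref{eq:rapid}. By Lemmas~\ref{lem:complete}, \ref{lem:sound},
and~\ref{lem:rapid}, formula $\varphi$ is satisfiable if and only if
$u^*(S)=M$ and an $M$-optimal schedule $\sigma$ has
$\Inv(\sigma)\leq K^*$. We check the first condition with Moore's
algorithm. If it holds, then by Lemma~\ref{lem:inv} the second condition is
an instance of the decision version of Emmons's problem.

It remains to bound $P$. Summing~\eqref{eq:rapid} gives
$b_t\leq N(H+Nb_{t-m})$, and so $b_t\leq H(2N^2)^{\lceil t/m\rceil}$ by
induction. We have $N\leq(2k+1)m$ and $P\leq N(L+2)(b_N+Y)$, and both $L$
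and $H$ are polynomial in $Y$. Hence
\[
\log P=O(\log Y+k\log N)=O(m/k+k\log m)=O(\sqrt{m\log m}).
\]
The construction thus takes $2^{o(m)}$ time, and
$\log^2P/\log\log P=O(m)$. Since also $P\geq m$, an algorithm with the
stated running time would decide $\varphi$ in $2^{o(m)}=2^{o(v+c)}$ time.
\end{proof}

\begin{corollary}
\label{cor:neither}
Assume ETH. Then Emmons's problem has no pseudo-polynomial algorithm and is
not strongly NP-hard. With unary input, its decision version belongs to NP
but is neither solvable in polynomial time nor NP-complete.
\end{corollary}
\begin{proof}
Membership in NP holds because $u^*(S)$ can be computed in polynomial time.
Theorem~\ref{thm:eth} excludes a running time polynomial in $P$. If the
problem were NP-hard with unary input, then Theorem~\ref{thm:algorithm}
would give a quasi-polynomial algorithm for satisfiability, contrary to
ETH.
\end{proof}

\subsection{An Arbitrary Number of Late Jobs}
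\label{sec:slow}

We now use the base sequence
\begin{equation}
\label{eq:slow}
b_t=2Y^2H+tH\qquad(1\leq t\leq N).
\end{equation}
Here it is the bound on the total completion time that forces a schedule
to be aligned.

\begin{lemma}
\label{lem:slow}
With the base sequence~\eqref{eq:slow}, every schedule $\sigma$ with at
most $M$ late jobs and $\Inv(\sigma)\leq K^*$ is aligned.
\end{lemma}
\begin{proof}
Every processing time is at most $2Y^2H+2YH$, and $1\leq|W_t|\leq Y$ for
$1\leq t\leq N$. Thus fewer than $|W_t|$ jobs have total processing time
less than $2Y^2H|W_t|$, and~\eqref{eq:pending} implies $|R_t|\geq|W_t|$.

For each late job $\gamma$, let $r_\gamma$ be the number of indices $t$
such that $\gamma\in R_t$. If $\gamma$ belongs to cell $j$, these indices
are $j,\ldots,j+r_\gamma-1$. If there are fewer than $M$ late jobs, append
zeros so that there are exactly $M$ numbers $r_\gamma$. We have
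\begin{equation}
\label{eq:ages}
\sum_\gamma r_\gamma=\sum_{t=1}^N|R_t|\geq\sum_{t=1}^N|W_t|=Mm.
\end{equation}

For $1\leq s<r_\gamma$, a late job $\gamma$ of cell $j$ follows the on-time
helpers of cell $j+s$, of which there are at least $L-M$.
By~\eqref{eq:gap} and the choice of $L$ and $H$,
\[
\Inv(\sigma)\geq(L-M)(H-2ZY)\sum_\gamma\binom{r_\gamma}2
\geq LH\Bigl(1-\frac1{2Y^3}\Bigr)\sum_\gamma\binom{r_\gamma}2.
\]
Put $Q=M\binom m2$, so that $Q+1\leq Y^3<L/2$. If
$\sum_\gamma\binom{r_\gamma}2\geq Q+1$, then
$\Inv(\sigma)\geq LH(Q+\frac12)$. On the other hand, $F\leq(L+1)HQ$ and
$\eta+ZK\leq H$, so
\[
K^*\leq LHQ+H(Q+1)<LH(Q+\tfrac12).
\]
We conclude that
\[
0\geq\sum_\gamma\binom{r_\gamma}2-Q
=\Bigl(m-\frac12\Bigr)\sum_\gamma(r_\gamma-m)
 +\frac12\sum_\gamma(r_\gamma-m)^2.
\]
By~\eqref{eq:ages}, all $M$ numbers $r_\gamma$ are therefore equal to $m$,
and $|R_t|=|W_t|$ for every $t$. Thus, for every $t$, the cells with
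indices in $(t-m,t]$ contain exactly $|W_t|$ late jobs. By induction on
$t$, each of the first $M$ cells contains one late job and the other cells
contain none. The late job of cell $j$ belongs to $R_{j+m-1}$, as required.
\end{proof}

\begin{theorem}
\label{thm:budget}
Given a job-set $S$ and integers $u$ and $B$, it is strongly NP-complete to
decide whether $S$ has a schedule with at most $u$ late jobs and total
completion time at most $B$.
\end{theorem}
\begin{proof}
Membership in NP is clear. Given a 3-CNF formula $\varphi$, apply
Lemma~\ref{lem:window} with $k=m$, and construct $S$ using the base
sequence~\eqref{eq:slow}. Then $Y$ is polynomial in the size of $\varphi$,
and hence so is $P$. Put $u=M$ and $B=\Total(\sigma_0)+K^*$, where
$\sigma_0$ is as in Lemma~\ref{lem:inv}. If $\varphi$ is satisfiable, then
Lemma~\ref{lem:complete} gives the required schedule. Conversely, if such a
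schedule exists, then an $M$-canonical schedule $\sigma$ has
$\Inv(\sigma)\leq K^*$. It is aligned by Lemma~\ref{lem:slow}, and so
$\varphi$ is satisfiable by Lemma~\ref{lem:sound}.
\end{proof}

\section{Total Tardiness}
\label{sec:tardiness}

When the secondary criterion is the total tardiness, the deadlines of the
late jobs enter the objective, and we can use them to put a price on making
each job late. This gives a reduction in which all of the late jobs are
executed at the end, so the processing times do not have to grow.

\begin{theorem}
\label{thm:tardiness}
It is strongly NP-hard to minimize the total tardiness among the schedules
with the fewest late jobs.
\end{theorem}
\begin{proof}
We reduce from 3-Partition, which is strongly
NP-complete~\cite{GareyJohnson79}. We are given integers
$a_1,\ldots,a_{3m}$ in $\{1,\ldots,A\}$ with sum $mA$, and we ask whether
they can be partitioned into $m$ triples, each with sum $A$. Put $u=3m$,
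$B=uA$, and $H=8mB$. For $1\leq s\leq A$, let $n_s$ be the number of
indices $i$ with $a_i<s$. Define $f(a)=\sum_{s=a+1}^An_s$, so that
$0\leq f(a)\leq B$.

The job-set $S$ consists of $m$ groups. For each $i$, group $g$ contains an
\emph{item job} of \emph{value} $a_i$, with processing time $B+a_i$ and
deadline
\[
\bigl(g-\tfrac12\bigr)H+f(a_i)-(m-g+1)a_i.
\]
The item jobs of a group have total processing time $uB+mA<H$, and their
deadlines lie between $(g-1)H+uB+mA$ and $gH$. Group $g$ also contains
enough unit-length jobs with deadline $gH$ to make its total processing
time $H+3B+A$. All numbers, and the number of jobs, are polynomial in $m$
and $A$.

Suppose that we select from each group three item jobs whose values sum to
at least $A$. Execute the unselected jobs group by group, with the item
jobs first in each group, and then execute the selected jobs in the order
$\prec$. The unselected jobs of a group take at most $H$ time, so all of
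them are on time. We call this the schedule \emph{induced} by the
selection. Selecting the three largest values in every group shows that
$u^*(S)\leq u$.

In any schedule, the jobs of the first $g$ groups that complete after time
$gH$ are late and have total processing time at least $g(3B+A)$. Any $3g-1$
jobs have total processing time at most $(3g-1)(B+A)\leq3gB-A$. Hence there
are at least $3g$ such jobs, and if there are exactly $3g$, then none has
unit length. Taking $g=m$, we see that $u^*(S)=u$, and that in a schedule
with $u$ late jobs, the late jobs are item jobs and occupy the last $u$
positions.

Fix such a schedule. Let $N_g$ be the number of late jobs in the first $g$
groups, let $A_g$ be the sum of their values, and put
\[
\delta_g=(N_g-3g)H+(A_g-gA).
\]
We have shown that $N_g\geq3g$ and $(N_g-3g)B+(A_g-gA)\geq0$. Since $H>B$,
it follows that $\delta_g\geq0$, with equality if and only if $N_g=3g$ and
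$A_g=gA$.

For $1\leq s\leq A$, let $x_s$ be the number of late jobs of value less
than $s$. The completion times of the late jobs sum to $uP$ minus the sum,
over all pairs of late jobs, of the processing time of the job that comes
second. For a pair with values $a$ and $a'$, this processing time is at
most
\[
B+\max(a,a')=B+A-|\{s\leq A\mid s>a\text{ and }s>a'\}|.
\]
Hence the completion times of the late jobs sum to at least
\begin{equation}
\label{eq:lateC}
uP-\binom u2(B+A)+\sum_{s=1}^A\binom{x_s}2,
\end{equation}
with equality if the late jobs appear in the order $\prec$.

The deadline of an item job of value $a$ in group $g$ can be written as
$(m+\frac12)H+f(a)-(m-g+1)(H+a)$, and this job belongs to the first $g'$
groups for exactly $m-g+1$ values of $g'\leq m$. Hence the deadlines of the
late jobs sum to
\begin{equation}
\label{eq:lateD}
u\bigl(m+\tfrac12\bigr)H+\sum_{s=1}^An_sx_s-\sum_{g=1}^m(N_gH+A_g).
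\end{equation}
We subtract~\eqref{eq:lateD} from~\eqref{eq:lateC} and use the identity
$\binom x2-nx=\frac12(x-n)(x-n-1)-\binom{n+1}2$. This shows that the total
tardiness is at least
\begin{equation}
\label{eq:tardiness}
K+\frac12\sum_{s=1}^A(x_s-n_s)(x_s-n_s-1)+\sum_{g=1}^m\delta_g,
\end{equation}
with equality if the late jobs appear in the order $\prec$, where
\[
K=uP-\binom u2(B+A)-u\bigl(m+\tfrac12\bigr)H
  -\sum_{s=1}^A\binom{n_s+1}2+\binom{m+1}2(3H+A).
\]
Every term of the two sums in~\eqref{eq:tardiness} is nonnegative.

Suppose that the required partition exists, and select from group $g$ the
item jobs of the $g$th triple. Since $u^*(S)=u$, the late jobs of the
induced schedule are exactly the selected jobs. We have $x_s=n_s$ for all
$s$ and $\delta_g=0$ for all $g$, so the total tardiness is $K$.

Conversely, suppose that a schedule with $u$ late jobs has total tardiness
at most $K$. Then every $\delta_g$ is zero, so each group has exactly three
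late jobs, whose values sum to $A$. Also, $x_s-n_s$ belongs to $\{0,1\}$
for every $s$. Since
\[
\sum_{s=1}^Ax_s=uA-A_m=uA-mA=\sum_{s=1}^An_s,
\]
we have $x_s=n_s$ for every $s$. Thus the values of the $u$ late jobs form
the same multiset as $a_1,\ldots,a_{3m}$, and the groups give the required
partition.
\end{proof}

\section{Concluding Remarks}
\label{sec:concs}

Our upper and lower bounds for Emmons's problem have a common source. Late
jobs can carry information from one part of a schedule to a later part, but
when their number is minimum, passing on many of them forces the processing
times to grow by a correspondingly large factor. With total processing time
$P$, there is room for only $O(\log P/\log\log P)$ heavy levels. The
algorithm exploits this limit, and the reduction shows that this many
levels can be put to use. Allowing arbitrarily many extra late jobs removes
the limit, and the problem becomes strongly NP-hard.

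We leave two questions open. First, we do not know whether the linear
dependence on $\Delta$ in the exponent of Theorem~\ref{thm:algorithm} is
best possible. Second, since the optimal total completion time is an
integer no larger than $P^2$, Theorem~\ref{thm:eth} shows that under ETH
there is no fully polynomial-time approximation scheme that keeps the
number of late jobs at its minimum. We do not know whether there is a
polynomial-time approximation scheme that does so.

\end{document}
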